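# Sharp Rank Conditions for Second-order Necessary Conditions in an Optimal Control Problem with Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Le proved second-order necessary conditions without a curvature term for linear control systems with controls in $L^p$, a free terminal state and a mixed constraint $g(t,x)+bu\le 0$, where $b\neq0$ is constant. We study how far $b$ may degenerate when $2\le p<\infty$. Replace $b$ by a continuous matrix $D(t)$ that satisfies the Mangasarian–Fromovitz condition and has full row rank at $t=0$, and let $\sigma(t)$ be its least singular value. The conditions then hold for all data and all local solutions if and only if $1/\sigma\in L^p$. They hold for all data and all local solutions with bounded control if and only if $1/\sigma\in L^2$. For programming problems with an inequality constraint in an atomless $L^p$ space, $1<p<\infty$, we also characterize the regular constraint operators for which such conditions survive all regular compact perturbations.

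## 1. Introduction

We consider optimal control problems of the following kind. Let $2\le p<\infty$. Among all $u\in L^p([0,1],\mathbb R^m)$ and $x\in W^{1,p}([0,1],\mathbb R^n)$, minimize

$$J(x,u)=\int_0^1L(t,x(t),u(t))\,dt \tag{1.1}$$

subject to the state equation

$$\dot x(t)=A(t)x(t)+B(t)u(t)\quad\text{a.e.},\qquad x(0)=c, \tag{1.2}$$

and the mixed constraint

$$g(t,x(t))+D(t)u(t)\le0\quad\text{a.e.} \tag{1.3}$$

We use the following notation:

- $g$ takes values in $\mathbb R^r$, and inequalities between vectors are componentwise;
- $D(t)$ is an $r\times m$ matrix with rows $D_i(t)$;
- $\sigma(t)=\min\{|D(t)^T\lambda|:|\lambda|=1\}$, so $\sigma(t)>0$ exactly when $D(t)$ has full row rank;
- $q=p/(p-1)$.

Nguyen and Le [11] treated the case $D=bI$ with a constant $b\ne0$, for $1<p<\infty$. They showed that the second variation of the Lagrangian is non-negative on all critical directions. Their method applies an abstract theorem for programming problems, which requires Robinson's regularity condition and a density property called strong extended polyhedricity. To obtain the latter, they infer from regularity that the derivative of the constraint map is onto. For constant $b\ne0$ this derivative is indeed onto, so their theorem is not affected. In general, however, regularity is much weaker than surjectivity. This paper asks how much surjectivity is needed.

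Under regularity alone, the known second-order conditions contain an extra term built from second-order tangents; see Kawasaki [8], Cominetti [5] and, for control constraints, Osmolovskii [12]. In $L^p$ the second-order tangent sets may be empty [4], and then such conditions give no second-order information.

Results without the extra term usually assume a uniform rank condition, such as uniform linear independence of the nearly active gradients [2]; see also [9]. Alternatively, they assume a density property of the critical directions [1, 3]. Wachsmuth [13] needs only regularity, for box constraints together with finitely many scalar constraints. In that setting the range of the derivative has finite codimension. Several of these works allow nonlinear dynamics and further constraints, which we do not consider. We know of no earlier result that determines the exact rank condition.

We prove the following, under the Mangasarian–Fromovitz condition. The conclusion of [11] holds at a local solution $(\bar x,\bar u)$ whenever

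$$\int_0^1\frac{(1+|\bar u(t)|)^{p-2}}{\sigma(t)^2}\,dt<\infty ,$$

and only the nearly active rows of $D$ need be counted (Theorem 2.1). For every pair $(D,\bar u)$ for which this integral diverges away from $t=0$, we construct a problem in which $\bar u$ is globally optimal and the conclusion fails (Theorem 2.2). The mechanism is Kawasaki's envelope effect, here produced by a constraint that is inactive where it matters. For continuous $D$ with $\sigma(0)>0$ we obtain the exact thresholds $1/\sigma\in L^p$ and $1/\sigma\in L^2$ within the hypotheses of [11] (Theorem 2.3).

Theorem 4.2 gives the exact limit of the abstract method. In particular, an argument that uses only regularity and the compactness of the state term needs $1/\sigma\in L^\infty$.

Section 2 states the main results, and Section 3 collects preliminaries. Section 4 treats the programming problem. The main results are proved in Section 5, and Section 6 contains examples.

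## 2. Statement of the main results

A couple $(x,u)$ is *admissible* if it satisfies (1.2) and (1.3). Given an admissible couple $(\bar x,\bar u)$, a bar over a function denotes evaluation along this couple. We put

$$\psi=-\bar g-D\bar u\ge0,\qquad \omega=1+|\bar u|.$$

As in [11], the couple is *locally optimal* if it minimizes $J$ over the admissible couples in a neighborhood in $W^{1,p}\times L^p$. It is *weakly locally optimal* if, for some $\eta>0$, it minimizes $J$ over the admissible couples with $\|u-\bar u\|_\infty\le\eta$. Local optimality implies weak local optimality.

We use the following assumptions. The bounds are required for a.e. $t$, all $u$ and all $|x|\le M$, with a constant $K$ depending on $M$.

**(A1)** $L$ is measurable in $t$ and of class $C^2$ in $(x,u)$, $L(\cdot,0,0)\in L^1$, and
$$|L_x|+|L_u|+|L_{xx}|+|L_{xu}|\le K(1+|u|)^{p-1},\qquad |L_{uu}|\le K(1+|u|)^{p-2}.$$

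**(A2)** $A$, $B$ and $D$ are measurable and essentially bounded.

**(A3)** $g$ is measurable in $t$ and of class $C^2$ in $x$, $g(\cdot,0)\in L^p$, and $|g_x|+|g_{xx}|\le K$.

**(MF)** There is $\xi\in L^\infty([0,1],\mathbb R^m)$ with $D_i(t)\xi(t)\ge1$ for all $i$ and a.e. $t$.

For $\varepsilon\in(0,\infty]$, let $I_\varepsilon(t)=\{i:\psi_i(t)<\varepsilon\}$ and

$$\sigma_\varepsilon(t)=\inf\{|D(t)^T\lambda|:|\lambda|=1,\ \lambda_i=0\text{ for }i\notin I_\varepsilon(t)\},$$

where $\inf\emptyset=\infty$. We use the conventions $1/0=\infty$ and $1/\infty=0$. Condition $(\mathrm{MF}_\varepsilon)$ is (MF) required only for $i\in I_\varepsilon(t)$. Thus $\sigma_\infty=\sigma$, and $(\mathrm{MF}_\infty)$ is (MF).

For $p\geq2$, the hypotheses of [11], with $D$ in place of $b$, are as follows.

**(H1)** $L$ is measurable in $t$ and of class $C^2$ in $(x,u)$, and $L(\cdot,0,0)\in L^1$. Uniformly in $t$ and for bounded $x$, we have $|L_x|+|L_u|\le K(1+|u|^{p-1})$, and $L_x$ and $L_{xx}$ are Lipschitz in $(x,u)$. The increments of $L_{xu}$ are at most $K(|x-x'|+|u-u'|^{p-1})$, without the last term if $p=2$. Finally,

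$$|\nabla_u^lL(t,x,u)-\nabla_u^lL(t,x,u')|\le K\sum_{0\le j<p-l}|u-u'|^{p-l-j}|u'|^j,\qquad l=1,2. \tag{2.1}$$

**(H2)** $A$ and $B$ are measurable and essentially bounded.

**(H3)** (A3) holds, $g$ is continuous, and $g_{xx}$ is locally Lipschitz in $x$, uniformly in $t$.

**(H4)** For each $y\le0$ in $L^p$ there is a solution $(x,u)$ of (1.2) with $\bar g+\bar g_x(x-\bar x)+Du\le y$.

Hypothesis (H1) implies (A1). For $p=2$ the bound on $L_{uu}$ follows from (2.1) with $l=1$. For $p>2$ it follows by putting $u'=0$ with $l=1$ and $l=2$. Under (A2) and (A3), condition (MF) implies the regularity condition (H4): solve (1.2) with the Lipschitz feedback $u=\bar u-(|y|+|\bar g_x(x-\bar x)|)\xi$.

A couple $(x,u)\in W^{1,p}\times L^p$ is a *critical direction* if

**(C1)** $J'(x,u):=\int_0^1(\bar L_x\cdot x+\bar L_u\cdot u)\,dt=0$;

**(C2)** $\dot x=Ax+Bu$ a.e. and $x(0)=0$;

**(C3)** $(\bar g_xx+Du)_i\le0$ a.e. on $\{\psi_i=0\}$, for each $i$.

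The optimality conditions of [11, Theorem 2.3] concern $w\in L^q([0,1],\mathbb R^r)$ and $v\in W^{1,q}([0,1],\mathbb R^n)$ with $v(1)=0$:

(a) *Adjoint equation:* $\bar L_x=\dot v+A^Tv-\bar g_x^Tw$ a.e.

(b) *Stationarity:* $\bar L_u-B^Tv+D^Tw=0$ a.e.

(c) *Second-order condition:* for every critical direction,
$$\mathcal Q_w(x,u):=\int_0^1\big(\bar L_{xx}[x,x]+2\bar L_{xu}[x,u]+\bar L_{uu}[u,u]+w\cdot\bar g_{xx}[x,x]\big)\,dt\ge0 .$$

(d) *Complementarity:* $w\ge0$ and $w\cdot\psi=0$ a.e.

A pair $(w,v)$ satisfying (a), (b) and (d) is called a *multiplier*.

**Theorem 2.1.** *Let $2\le p<\infty$, let (A1)–(A3) hold, and let $(\bar x,\bar u)$ be weakly locally optimal. Suppose that, for some $\varepsilon\in(0,\infty]$, condition $(\mathrm{MF}_\varepsilon)$ holds and*

$$\int_0^1\omega^{p-2}\sigma_\varepsilon^{-2}\,dt<\infty. \tag{2.2}$$

*Then there is exactly one multiplier, and it satisfies* (c).

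**Theorem 2.2.** *Let $2\le p<\infty$, let $D\in L^\infty$ satisfy (MF), and let $\bar u\in L^p$. Suppose that*

$$\int_\tau^1\omega^{p-2}\sigma^{-2}\,dt=\infty\qquad\text{for some }\tau\in(0,1).$$

*Then there is a problem (1.1)–(1.3) with this $D$, with $n=1$ and with $g$ affine in $x$, that satisfies (A1)–(A3) and has the following properties. The control $\bar u$ is globally optimal, a multiplier exists, and there is a critical direction on which $\mathcal Q_w<0$ for every multiplier.*

**Theorem 2.3.** *Let $2\le p<\infty$. Let $D$ be continuous and satisfy (MF), with $\sigma(0)>0$. Consider all problems (1.1)–(1.3) with this $D$ that satisfy (H1)–(H3), and hence (H4).*

(i) *Every locally optimal couple of every such problem has a multiplier satisfying* (c) *if and only if $1/\sigma\in L^p(0,1)$.*

(ii) *Every locally optimal couple with $\bar u\in L^\infty$ of every such problem has a multiplier satisfying* (c) *if and only if $1/\sigma\in L^2(0,1)$.*

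## 3. Basic definitions and preliminaries

In this section and the next, we allow $1<p<\infty$. Let $(\Omega,\mu)$ be an atomless measure space of finite positive measure, and put

$$Y=L^p(\Omega),\qquad Q=\{y\in Y:y\le0\}.$$

Taking $\Omega=[0,1]\times\{1,\dots,r\}$ covers vector-valued constraints. We identify $L^p(E)$ with the functions that vanish outside $E$.

Let $\Gamma$ be a bounded operator from a Banach space into $L^p(E)$. A *singular sequence* for $\Gamma^*$ is a weakly null sequence of unit vectors $w_k\in L^q(E)$ with $\|\Gamma^*w_k\|\to0$. The next two lemmas are standard.

**Lemma 3.1.** *The range of $\Gamma$ has finite codimension if and only if $\Gamma^*$ has no singular sequence. In this case the range is closed and equals the annihilator of $\ker\Gamma^*$.*

*Proof.* A range of finite codimension is closed. By the closed range theorem [7, Chapter IV, §5], finite codimension therefore means that $\ker\Gamma^*$ is finite-dimensional and that $\Gamma^*$ is bounded below on a closed complement of it. This excludes singular sequences.

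Conversely, an infinite-dimensional kernel contains a singular sequence, by reflexivity. If the kernel is finite-dimensional, unit vectors $w_k$ in a closed complement with $\Gamma^*w_k\to0$ have $0$ as their only weak cluster point, so they form a singular sequence. $\square$

Let $Z$ be a Banach space. We call a bounded operator $T\colon Z\to Y$ *regular* if $TZ-Q=Y$. This is the abstract form of (H4), and it implies Robinson's condition.

**Lemma 3.2.** *$T$ is regular if and only if there is $\gamma>0$ with $\|T^*w\|\ge\gamma\|w\|_q$ for all $w\ge0$.*

*Proof.* Suppose that $T$ is regular. Each $y\in Y$ satisfies $|y|\le Tz$ for some $z$, so $|\langle w,y\rangle|\le\|T^*w\|\|z\|$ for $w\ge0$. The uniform boundedness principle gives $\gamma$.

Conversely, the estimate and the separation theorem show that the closure of $\{Tz:\|z\|\le1\}-Q$ contains the ball of radius $\gamma$. Since $Q$ is a closed convex cone, successive approximation as in the open mapping theorem gives $TZ-Q=Y$. $\square$

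Normalized indicators of shrinking sets are weakly null. Hence a regular operator is not compact, and its domain is infinite-dimensional.

## 4. The programming problem

Let $f\colon Z\to\mathbb R$ and $F\colon Z\to Y$ be of class $C^2$, and consider the problem

$$\text{Minimize } f(z)\quad\text{subject to}\quad F(z)\in Q. \tag{4.1}$$

At a feasible point $\bar z$, put $\psi=-F(\bar z)$. A *multiplier* is a function $w\ge0$ in $L^q$ with $w\psi=0$ and $\nabla f(\bar z)+\nabla F(\bar z)^*w=0$. The cones of *critical* and *strictly critical* directions are

$$\mathcal C=\{z:\nabla f(\bar z)z=0,\ \nabla F(\bar z)z\le0\text{ on }\{\psi=0\}\},$$

$$\mathcal C_0=\{z:\nabla f(\bar z)z=0,\ \nabla F(\bar z)z\le k\psi\text{ for some }k>0\}.$$

*Strong extended polyhedricity* means that $\mathcal C_0$ is dense in $\mathcal C$.

**Lemma 4.1** ([3, Theorem 3.9 and Proposition 3.53]; see also [11, Corollary 4.5]). *If $\bar z$ is a local minimum of (4.1) and $\nabla F(\bar z)$ is regular, then a multiplier exists. If, moreover, $\mathcal C_0$ is dense in $\mathcal C$, then*

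$$\text{for each }z\in\mathcal C\text{ some multiplier }w\text{ satisfies }\ \nabla^2f(\bar z)zz+\langle w,\nabla^2F(\bar z)zz\rangle\ge0. \tag{4.2}$$

When the state is eliminated from (1.3), the derivative of the constraint is multiplication by $D$ plus a compact operator. Accordingly, let $\mathcal P(T)$ be the class of all problems (4.1), each with a local minimum $\bar z$, such that $\nabla F(\bar z)$ is regular and $\nabla F(\bar z)-T$ is compact.

**Theorem 4.2.** *For a regular operator $T\colon Z\to Y$, the following are equivalent.*

(i) *Condition (4.2) holds throughout $\mathcal P(T)$.*

(ii) *Strong extended polyhedricity holds throughout $\mathcal P(T)$.*

(iii) *For every measurable $E$ with $\mu(\Omega\setminus E)>0$, the space $\{\mathbf 1_ETz:z\in Z\}$ has finite codimension in $L^p(E)$.*

*Proof.* Lemma 4.1 gives (ii)$\Rightarrow$(i). By Lemma 3.1, (iii) says that $T^*$ has no singular sequence supported in such a set $E$. This property is preserved by compact perturbations.

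(iii)$\Rightarrow$(ii). Write $T_1=\nabla F(\bar z)$ and $\varphi=\min\{1,\psi\}$. If $\varphi=0$ a.e., then $\mathcal C_0=\mathcal C$. Otherwise define

$$\Gamma\colon Z\times L^\infty\to Y,\qquad\Gamma(\zeta,\theta)=T_1\zeta+\varphi\theta .$$

With the maximum norm on the product, $\|\Gamma^*w\|=\|T_1^*w\|+\|\varphi w\|_1$.

Suppose that $(w_k)$ is singular for $\Gamma^*$. A subsequence tends to zero a.e. on $\{\varphi>0\}$. By Egorov's theorem, it does so uniformly on a set $N$ of positive measure. After normalization, the functions $\mathbf 1_{\Omega\setminus N}w_k$ form a singular sequence for $T_1^*$, contrary to (iii).

Hence the range of $\Gamma$ is the annihilator of $\ker\Gamma^*$. Elements of this kernel vanish on $\{\varphi>0\}$, so the range contains $L^p(\{\varphi>0\})$.

Let $z\in\mathcal C$ and $d=T_1z$. The functions $d_k=(d-k\varphi)^+$ are supported in $\{\varphi>0\}$ and tend to zero in $Y$. By the open mapping theorem, $d_k=T_1\zeta_k+\varphi\theta_k$ with $\zeta_k\to0$. Then

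$$T_1(z-\zeta_k)=\min\{d,k\varphi\}+\varphi\theta_k\le(k+\|\theta_k\|_\infty)\psi .$$

Moreover, $T_1\zeta_k$ vanishes on $\{\psi=0\}$. For a multiplier $w$ we thus have $\nabla f(\bar z)\zeta_k=-\langle w,T_1\zeta_k\rangle=0$. So $z-\zeta_k\in\mathcal C_0$, which proves (ii).

(i)$\Rightarrow$(iii). Suppose that (iii) fails for $E$, and let $(e_k)\subset L^q(E)$ be singular for $T^*$. By the Bessaga–Pełczyński selection principle [10], we may assume that $(e_k)$ is a basic sequence. Hence there is a bounded sequence $y_k\in L^p(E)$ with $\langle e_k,y_l\rangle=\delta_{kl}$. Partition $\Omega\setminus E$ into sets $N_1,N_2,\dots$ of positive measure, and put $d=\sum_k(-1)^k\mathbf 1_{N_k}$.

Choose $z_0,z_1\in Z$ with biorthogonal functionals $z_0^*,z_1^*$, and define

$$T_0z=Tz+z_0^*(z)(d-Tz_0)+z_1^*(z)(\mathbf 1-Tz_1).$$

Then $T_0z_0=d$ and $T_0z_1=\mathbf 1$. Suppose that unit vectors $w_k\ge0$ satisfied $T_0^*w_k\to0$. Then $\int w_k\,d\mu\to0$, so $(w_k)$ would be weakly null and $T^*w_k\to0$, contradicting Lemma 3.2. Thus $T_0$ satisfies the estimate of Lemma 3.2 with some $\gamma>0$.

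For numbers $\alpha_k>0$, put

$$h_k=e_k+\alpha_k\mathbf 1_{N_k},\qquad\rho_k=T_0^*h_k-\langle h_k,d\rangle z_0^*,\qquad s_k=2^{-k}\alpha_k\mu(N_k).$$

We have $T_0^*e_k\to0$ and $\langle e_k,d\rangle=0$. After passing to a subsequence of $(e_k,y_k)$, we can therefore choose the $\alpha_k$ so that $\sum_k\|\rho_k\|\|y_k\|<\gamma$ and $s_k$ decreases strictly to $0$. The operator

$$T_1z=T_0z-\sum_k\rho_k(z)y_k$$

is then regular, and $T_1-T$ is compact. Since $\rho_k(z_0)=0$ and $\langle h_k,y_l\rangle=\delta_{kl}$, we have

$$T_1z_0=d,\qquad 2^{-k}T_1^*h_k=(-1)^ks_kz_0^*.$$

Now put $\bar w=\sum_k2^{-k}|e_k|$ and $\psi=\frac14\sum_ks_{k+2}\mathbf 1_{N_k}$, and define

$$F(z)=T_1z-\psi,\qquad f(z)=-\langle\bar w,T_1z\rangle-z_0^*(z)^2 .$$

Let $z$ be feasible, with $s=|z_0^*(z)|\le s_2/2$. Testing $F(z)\le0$ against $\bar w+2^{-k}h_k\ge0$ gives

$$-\langle\bar w,T_1z\rangle\ge s_k\big((-1)^kz_0^*(z)-s_{k+2}/4\big).$$

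If $s>0$, choose $k$ with $(-1)^kz_0^*(z)=s$ and $s_{k+2}<2s\le s_k$. The right-hand side is then at least $s_ks/2\ge s^2$. If $s=0$, let $k\to\infty$. In both cases $f(z)\ge0$, so $\bar z=0$ is a local minimum.

The direction $z_0$ is critical, because $d$ vanishes on $E=\{\psi=0\}$, which carries $\bar w$. But $\nabla^2F=0$ and $\nabla^2f(0)z_0z_0=-2$. Thus (4.2) fails. $\square$

**Corollary 4.3.** *Let $D\in L^\infty$ satisfy (MF), and let $Tu=Du$ on $L^p$. Then (4.2) holds throughout $\mathcal P(T)$ if and only if $1/\sigma\in L^\infty$.*

*Proof.* By (MF), $T$ is regular. If $1/\sigma\in L^\infty$, then $T$ is onto and (iii) holds. Otherwise there are disjoint sets $S_0,S_1,\dots\subset[0,1]$ of positive measure with $\sigma\le1/k$ on $S_k$ for $k\ge1$. Choose a measurable unit vector $\lambda(t)$ with $|D^T\lambda|=\sigma$. After normalization, the functions $\mathbf 1_{S_k}\lambda$, $k\geq1$, form a singular sequence vanishing on $S_0$. Hence (iii) fails. $\square$

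## 5. Proofs of the main results

By Corollary 4.3, the proof of Theorem 2.1 must use more than the compactness of the state term. We solve the constraint by feedback through a right inverse of the nearly active rows. This is a classical device when the inverse is bounded; compare [6]. At times where the inverse is too large for the size of the variation, we use the direction $\xi$ instead.

Assume the hypotheses of Theorem 2.1, and write $I=I_\varepsilon$ and $\kappa=1/\sigma_\varepsilon$. Let $H$ denote the measurable functions $h$, scalar or vector-valued, with $\int_0^1\omega^{p-2}|h|^2dt<\infty$. Then $\kappa\in H$ by (2.2), and $L^p\subset H$ by Hölder's inequality. The Cauchy–Schwarz inequality gives

$$\omega^{p-1}|h|\in L^1\qquad\text{for all }h\in H. \tag{5.1}$$

Let $D_I$ consist of the rows of $D$ indexed by $I(t)$. Define $R(t)y=D_I^T(D_ID_I^T)^{-1}y_I$, with $R(t)=0$ if $I(t)=\emptyset$. Then $R$ is measurable, and for a.e. $t$,

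$$|R(t)|=\kappa(t),\qquad D_i(t)R(t)y=y_i\quad(i\in I(t),\ y\in\mathbb R^r). \tag{5.2}$$

**Lemma 5.1.** *Let $(x,u)$ satisfy (C2) and (C3), with $u\in H$. Put $y=\bar g_xx+Du$, and let $\eta>0$. For small $s>0$ there are solutions $(x_s,u_s)$ of (C2) such that:*

(i) *$(\bar x+sx_s,\bar u+su_s)$ is admissible and $\|su_s\|_\infty\le\eta$;*

(ii) *as $s\downarrow0$, $x_s\to x$ uniformly and $u_s\to u$ a.e., and $|u_s|\le h$ for a fixed $h\in H$;*

(iii) *the function $G^s=g(\cdot,\bar x+sx_s)+D(\bar u+su_s)$ satisfies*
$$\int_{\{\psi_i=y_i=0\}}\omega^{p-1}|G_i^s|\,dt=o(s^2)\qquad\text{for each }i.$$

*Proof.* Change $g$ outside $\{|x|\le\|\bar x\|_\infty+1\}$ so that it becomes globally Lipschitz in $x$, uniformly in $t$. This will not affect the couples constructed below when $s$ is small. The maps

$$\gamma_s(t,z)=\frac{g(t,\bar x(t)+sz)-\bar g(t)}{s}$$

are uniformly Lipschitz in $z$, vanish at $z=0$, and converge to $\bar g_x(t)z$ as $s\downarrow0$. Fix $\delta>0$ and put

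$$E_s=\{s\kappa\le\delta\},\qquad E_s'=\{s|u|\le\delta,\ sy\le\psi\}.$$

By (C3), almost every $t$ belongs to $E_s\cap E_s'$ for all small $s$. Define the feedback

$$U_s(t,z)=\begin{cases}\mathbf 1_{E_s'}(t)\,(u+R\bar g_xx)(t)-R(t)\gamma_s(t,z),&t\in E_s,\\[2pt]-|\gamma_s(t,z)|\,\xi(t),&t\notin E_s.\end{cases}$$

It is Lipschitz in $z$ with the integrable constant $C(1+\kappa)$. Moreover, $|U_s(\cdot,x)|\le|u|+C(1+\kappa)$ and $U_s(\cdot,x)\to u$ a.e.

Let $x_s$ solve $\dot x_s=Ax_s+BU_s(t,x_s)$ with $x_s(0)=0$, and put $u_s=U_s(\cdot,x_s)$. Gronwall's inequality and dominated convergence give

$$\|x_s-x\|_\infty\le C\|U_s(\cdot,x)-u\|_1\to0 .$$

Hence $u_s\to u$ a.e. Once $\|x_s-x\|_\infty\le1$, we have

$$|u_s|\le\mathbf 1_{E_s'}|u|+C(1+\mathbf 1_{E_s}\kappa),$$

with $C$ independent of $s$ and $\delta$. This proves (ii), and it shows that $\|su_s\|_\infty\le C'(s+\delta)$.

We have $G^s=-\psi+s(\gamma_s(\cdot,x_s)+Du_s)$. Choose first $\delta$ and then $s$ so small that $\|su_s\|_\infty\le\eta$ and $\|G^s+\psi\|_\infty<\varepsilon$. Then $G_i^s\le0$ for $i\notin I(t)$. For $i\in I(t)$, (5.2) and $(\mathrm{MF}_\varepsilon)$ give

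$$G_i^s=-\psi_i+s\mathbf 1_{E_s'}y_i\le0\ \text{ on }E_s,\qquad -\psi_i-Cs\le G_i^s\le-\psi_i\ \text{ off }E_s .$$

This proves (i). It also shows that the integral in (iii) is at most

$$Cs\int_{\{s\kappa>\delta\}}\omega^{p-1}dt\le\frac{Cs^2}{\delta}\int_{\{s\kappa>\delta\}}\omega^{p-1}\kappa\,dt,$$

which is $o(s^2)$ by (5.1). $\square$

*Proof of Theorem 2.1.* Apply Lemma 5.1 with the number $\eta$ from the definition of weak local optimality. By (A1), (5.1) and dominated convergence,

$$J'(x,u)\ge0\quad\text{whenever $u\in H$ and (C2), (C3) hold.} \tag{5.3}$$

*The multiplier.* By (5.1), the linear equation

$$\dot v=\bar L_x-A^Tv+\bar g_x^TR^T(B^Tv-\bar L_u),\qquad v(1)=0, \tag{5.4}$$

has integrable coefficients. Let $v$ be its solution, and put $\pi=B^Tv-\bar L_u$ and $w=R^T\pi$. Then (a) holds and $|\pi|\le C\omega^{p-1}$. For every solution of (C2) with $u\in H$, integration by parts gives

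$$J'(x,u)=-\int_0^1(\pi\cdot u+w\cdot\bar g_xx)\,dt=-\int_0^1\pi\cdot(u+R\bar g_xx)\,dt. \tag{5.5}$$

Let $a\in H$ satisfy $D_ia\le0$ on $\{\psi_i=0\}$ for each $i$. Solve (C2) with the feedback $u=a-R\bar g_xx$. Then $u\in H$, and (C3) holds by (5.2). So (5.3) and (5.5) give $\int_0^1\pi\cdot a\,dt\le0$. We may multiply $a$ by any indicator function, and hence $\pi\cdot a\le0$ a.e.

Let $e_k$ and $e_i$ denote coordinate vectors. By (5.2), the choices

$$a=\pm(e_k-RDe_k),\qquad a=-Re_i,\qquad a=\mathbf 1_{\{\psi_i>0\}}Re_i$$

are allowed. They give, respectively, $\pi=D^Tw$, $w_i\ge0$, and $w_i\le0$ on $\{\psi_i>0\}$. These are (b) and (d). By $(\mathrm{MF}_\varepsilon)$,

$$\sum_iw_i\le w\cdot D\xi=\pi\cdot\xi\le C\omega^{p-1}. \tag{5.6}$$

Thus $w\in L^q$ and $v\in W^{1,q}$.

Conversely, every multiplier satisfies $w=R^TD^Tw=R^T(B^Tv-\bar L_u)$, by (d), (5.2) and (b). Its component $v$ therefore solves (5.4), which proves uniqueness.

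*The second-order condition.* Formula (5.5) now reads

$$J'(x,u)+\int_0^1w\cdot(\bar g_xx+Du)\,dt=0. \tag{5.7}$$

Let $(x,u)$ be critical, and take $y$, $x_s$, $u_s$ and $G^s$ from Lemma 5.1. By (C1), (C3), (d) and (5.7), $w_i$ vanishes a.e. outside $\{\psi_i=y_i=0\}$. Hence (5.6) and Lemma 5.1(iii) give $\int_0^1w\cdot G^sdt=o(s^2)$.

Expand $L+w\cdot(g+Du)$ by Taylor's formula with integral remainder. The first-order term integrates to zero, by (5.7) applied to $(x_s,u_s)$. After division by $s^2$, the remainder is dominated by the integrable function $C(\omega^{p-1}(1+h)+\omega^{p-2}h^2)$. Since $w\cdot\psi=0$, we obtain

$$J(\bar x+sx_s,\bar u+su_s)-J(\bar x,\bar u)+\int_0^1w\cdot G^sdt=\frac{s^2}{2}\mathcal Q_w(x,u)+o(s^2).$$

Weak local optimality now gives $\mathcal Q_w(x,u)\ge0$. $\square$

The counterexamples for Theorems 2.2 and 2.3 come from one construction.

**Lemma 5.2.** *Let $D\in L^\infty$ satisfy (MF), and let $\bar u\in L^p$ and $0<\tau<1$. Let $S\subset[\tau,1]$ and $a\colon S\to(0,\infty)$ be measurable, with*

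$$\int_Sa^{p-2}\sigma^{-2}\,dt=\infty. \tag{5.8}$$

*Let $\ell(t,u)\ge0$ satisfy (A1) and vanish whenever $t\notin S$ or $u=\bar u(t)$. Assume that*

$$\ell(t,u)\ge\min\{a(t)^{p-2}|u-\bar u(t)|^2,\ a(t)^p/8\}\qquad(t\in S). \tag{5.9}$$

*Then there are an index $j$, a measurable set $S'\subset S$, a number $s_1>0$ and continuous functions $\zeta,\varphi$ such that the problem*

$$\begin{aligned}
L(t,x,u)&=\ell(t,u)-\mathbf 1_{S'}(t)\sum_{i\ne j}D_i(t)(u-\bar u(t))-\mathbf 1_{[\tau,1]}(t)\,s_1^2\sin^2(x/s_1),\\
\dot x&=-\mathbf 1_{[0,\tau/2]}D_ju,\qquad x(0)=\int_0^{\tau/2}D_j\bar u\,dt,\\
g(t,x)&=-D(t)\bar u(t)+\zeta(t)(x-\varphi(t))\,e_j
\end{aligned} \tag{5.10}$$

*has all the properties stated in Theorem 2.2.*

*Proof.* *Choice of the data.* Take a measurable unit vector $\lambda(t)$ with $|D^T\lambda|=\sigma$. At each $t$, some component of $\lambda$ has modulus at least $r^{-1/2}$. Changing signs where necessary, we find $j$ and $S'\subset S$ such that $\lambda_j\ge r^{-1/2}$ on $S'$ and (5.8) holds with $S'$ in place of $S$. By compactness, there is $t_0\in[\tau,1]$ such that the integral diverges over each of the sets

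$$V_k=\{t\in S':|t-t_0|\le1/k\},\qquad k\ge1 .$$

Put $\beta=1/(4\sqrt r)$ and, for $s>0$,

$$\Phi(s,t)=\min\{\beta s,\ \beta^2s^2a(t)^{p-2}\sigma(t)^{-2},\ a(t)^p/8\}.$$

This function is nondecreasing in $s$. The quotient $\Phi(s,t)/s^2$ increases to $\beta^2a^{p-2}\sigma^{-2}$ as $s\downarrow0$. By monotone convergence, there is a sequence $s_k$ decreasing strictly to $0$ such that

$$\int_{V_k}\Phi(s,t)\,dt\ge s^2\qquad(0<s\le s_k). \tag{5.11}$$

Choose a continuous function $\varphi\geq0$ that is positive for $t\ne t_0$ and satisfies $\varphi(t)\le s_{k+1}/2$ whenever $|t-t_0|\le1/k$. Choose a continuous function $\zeta$ that vanishes on $[0,\tau/2]$, is positive on $(\tau/2,1]$, and equals $1$ on $[\tau,1]$.

The data (5.10) satisfy (A1)–(A3). The state $\bar x$ corresponding to $\bar u$ vanishes on $[\tau/2,1]$. Hence $(\bar x,\bar u)$ is admissible and has cost $0$.

*Optimality.* Let $(x,u)$ be admissible and put $h=u-\bar u$. On $[0,\tau/2]$ the constraint gives $D_jh\le0$. So on $[\tau/2,1]$ the state equals the constant

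$$s=-\int_0^{\tau/2}D_jh\,dt\ge0 .$$

For $i\ne j$ we have $D_ih\le0$ a.e. Writing $P=\sum_{i\ne j}|D_ih|$, we get

$$J(x,u)\ge\int_{S'}\big(\ell(t,u)+P\big)\,dt-\min\{s^2,s_1^2\}. \tag{5.12}$$

If $s=0$, this is non-negative. If $0<s\le s_1$, choose $k$ with $s_{k+1}\le s\le s_k$. If $s>s_1$, take $k=1$. On $V_k$, the $j$th constraint gives $-D_jh\ge s-\varphi\ge s/2$. Therefore

$$2\beta s\le-\lambda_jD_jh=-\lambda\cdot Dh+\sum_{i\ne j}\lambda_iD_ih\le\sigma|h|+P .$$

So either $P\ge\beta s$ or $\sigma|h|\ge\beta s$. By (5.9), $\ell(t,u)+P\ge\Phi(s,t)$ a.e. on $V_k$. Now (5.11) and the monotonicity of $\Phi$ show that the integral in (5.12) is at least $\min\{s^2,s_1^2\}$. Thus $J(x,u)\ge0$.

*Failure of* (c). The pair $w=\mathbf 1_{S'}\sum_{i\ne j}e_i$, $v=0$ satisfies (a), (b) and (d). Let $u=-\mathbf 1_{[0,\tau/2]}\xi$, and let $x$ solve (C2). On $[\tau/2,1]$, $x$ equals a constant $s_0\ge\tau/2$.

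On $[0,\tau/2]$ we have $\bar g_xx+Du=-D\xi\le0$. On $(\tau/2,1]$, only the $j$th component of $\bar g_xx+Du$ is nonzero, and there $\psi_j=\zeta\varphi>0$ a.e. So (C3) holds. Condition (C1) holds because $\bar L_x=0$ and because $\bar L_u$ vanishes on $[0,\tau/2]$.

Since $g_{xx}=0$, every multiplier gives $\mathcal Q_w(x,u)=-2(1-\tau)s_0^2<0$. $\square$

Fix a smooth nondecreasing function $\chi$ on $[0,\infty)$ that equals the identity on $[0,1/8]$ and is constant on $[1/4,\infty)$. For a positive function $a\in L^p(S)$, put $\ell=0$ for $t\notin S$ and

$$\ell(t,u)=a(t)^p\,\chi\big(|u-\bar u(t)|^2/a(t)^2\big)\qquad(t\in S). \tag{5.13}$$

Then (5.9) holds and $\ell(\cdot,0)\in L^1$. For $l\ge1$, the derivative $\nabla_u^l\ell$ is bounded by $C_la^{p-l}$, and it vanishes unless $|u-\bar u|\le a/2$.

*Proof of Theorem 2.2.* Take $S=[\tau,1]$ and $a=\omega$ in (5.13). Where the derivatives of $\ell$ do not vanish, we have $1+|u|\ge a/2$. So $\ell$ satisfies (A1), and Lemma 5.2 applies. $\square$

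*Proof of Theorem 2.3.* Condition (2.2) with $\varepsilon=\infty$ holds if $1/\sigma\in L^p$, by Hölder's inequality. It also holds if $1/\sigma\in L^2$ and $\bar u$ is bounded. So Theorem 2.1 gives both "if" statements.

For the converses, choose $\tau\in(0,1)$ such that $1/\sigma$ is bounded on $[0,\tau]$. The problem (5.10) satisfies (H2). It satisfies (H3) if $D\bar u$ is continuous, and it satisfies (H1) if $\ell$ does.

We first check that, for $p>2$ and $a=|\bar u|$, the function (5.13) satisfies (H1). As $\ell_u(t,0)=0$, only (2.1) needs proof. By homogeneity we may assume that $|\bar u(t)|=1$. Then $\nabla_u^l\ell$ is bounded and Lipschitz, uniformly in $t$, and it vanishes for $|u|<1/2$.

- If $|u'|\ge1/4$, the left-hand side of (2.1) is bounded by a multiple of the term with the largest $j$, whose exponent $p-l-j$ lies in $(0,1]$.
- If $|u'|<1/4$, the left-hand side vanishes unless $|u-u'|\ge1/4$. In that case it is bounded by a multiple of the term with $j=0$.

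*Case 1: $1/\sigma\notin L^2$.* Let $\bar u$ be a constant unit vector, $S=[\tau,1]$ and $a=1$. Take $\ell$ from (5.13) if $p>2$, and $\ell=\mathbf 1_S|u-\bar u|^2$ if $p=2$. Lemma 5.2 gives a counterexample with a bounded control. This proves (ii), and it proves (i) in this case.

*Case 2: $1/\sigma\in L^2\setminus L^p$.* Now $p>2$, and the open set $O=\{t\in(\tau,1):\sigma(t)>0\}$ has full measure in $(\tau,1)$. On $O$, the matrix $D^T(DD^T)^{-1}$ is continuous and has norm $1/\sigma$. One of its columns, say the $i$th column $\rho$, therefore satisfies

$$D\rho=e_i,\qquad|\rho|\le1/\sigma,\qquad\rho\notin L^p(O).$$

The measure $d\nu=|\rho|^pdt$ on $O$ is atomless, infinite, and finite on compact sets. Hence we can choose inductively continuous functions $0\le\theta_k\le1$, with disjoint compact supports in $O$, such that

$$\nu\{\theta_k=1\}\ge1,\qquad\nu\{\theta_k>0\}\le2 .$$

The series $\theta=\sum_kk^{-1/(p-2)}\theta_k$ converges uniformly on $[0,1]$. Put $\bar u=\theta\rho$ on $O$ and $\bar u=0$ elsewhere. Then $D\bar u=\theta e_i$ is continuous. With $S=\{\theta>0\}$ and $a=|\bar u|$, we have

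$$\int_0^1|\bar u|^pdt\le2\sum_kk^{-p/(p-2)}<\infty,\qquad\int_Sa^{p-2}\sigma^{-2}dt\ge\int_O\theta^{p-2}d\nu\ge\sum_k\frac1k=\infty .$$

Lemma 5.2, with $\ell$ from (5.13), completes the proof. $\square$

## 6. Some examples

**Example 6.1.** For $\alpha\ge0$, let

$$D(t)=\begin{bmatrix}1&0\\1&(1-t)^\alpha\end{bmatrix}.$$

Condition (MF) holds with $\xi=(1,0)$, and $\sigma(t)$ is comparable to $(1-t)^\alpha$. For $p\ge2$, Theorem 2.3 and Corollary 4.3 give the exact range in which the second-order condition is always necessary.

| Class of problems and solutions | Exact range |
|---|---|
| (H1)–(H4), local solutions with bounded control | $\alpha<1/2$ |
| (H1)–(H4), all local solutions | $\alpha<1/p$ |
| Programming problems in $\mathcal P(D)$ | $\alpha=0$ |

**Example 6.2.** The failure can occur with polynomial data. Let $p=2$, and minimize

$$J(x,u)=\int_0^1\Big(-u_1+u_2^2-\frac{x^2}{6}\Big)dt$$

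subject to $\dot x=-u_3$, $x(0)=0$ and

$$u_1\le0,\qquad u_1+(1-t)u_2+x\le1-t,\qquad u_3\le0 .$$

Hypotheses (H1)–(H4) hold, since (MF) holds with $\xi=(1,0,1)$. For every $t<1$, the matrix $D(t)$ is invertible, and the rows that are active at $(\bar x,\bar u)=(0,0)$ are orthonormal.

We show that $(0,0)$ is optimal among the admissible couples with $\|x\|_\infty\le1$. The constraints give

$$-u_1+u_2^2\ge\max\{0,\ x-2(1-t)\}.$$

The state is non-negative and nondecreasing, so there is $\theta\in[0,1)$ with $x(1-\theta)=2\theta$. Put $X=\int_{1-\theta}^1x\,dt\ge2\theta^2$. Then

$$\int_0^1(-u_1+u_2^2)\,dt\ge X-\theta^2\ge X/2,\qquad\int_0^1x^2dt\le4\theta^2+X\le3X .$$

Hence $J\ge0$. The unique multiplier is $w=(1,0,0)$, $v=0$. However, the direction $u=(0,0,-1)$, $x=t$ is critical, and $\mathcal Q_w(x,u)=-1/9$. So in Theorem 2.1 the nearly active rows cannot be replaced by the active ones.

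**Example 6.3.** Condition (iii) of Theorem 4.2 allows a range of infinite codimension. Let $1<p<\infty$, let $r_1,r_2,\dots$ be the Rademacher functions on $(0,1)$, and put

$$\Pi y=\sum_k\langle r_k,y\rangle r_k,\qquad T=I-\Pi .$$

By Khintchine's inequality, $T$ is bounded on $L^p$. Its range has infinite codimension. It is regular, because it fixes the symmetric function $-|y(t)|-|y(1-t)|\le y(t)$.

To verify (iii), we use Zygmund's argument for lacunary series [14, Chapter V]. Suppose that a singular sequence $(w_l)$ for $T^*=I-\Pi$ vanishes on a set $N$ of positive measure. Write $\Pi w_l=\sum_ka_{lk}r_k$. The vectors $a_l$ are weakly null in $\ell^2$, and their norms stay away from zero for large $l$. The functions $\Pi w_l$ are bounded in $L^4$ and tend to zero in $L^q(N)$, so they tend to zero in $L^2(N)$. On the other hand,

$$\int_N|\Pi w_l|^2dt=\mu(N)\|a_l\|_2^2+\sum_{j\ne k}a_{lj}a_{lk}\int_Nr_jr_k\,dt .$$

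The products $r_jr_k$, $j<k$, are orthonormal, so the matrix in the last sum is Hilbert–Schmidt. That sum therefore tends to zero, which is a contradiction. Hence (4.2) holds throughout $\mathcal P(T)$.

## 7. Conclusions

Let $p\ge2$, and let $D$ be a continuous Mangasarian–Fromovitz matrix of full row rank at $t=0$. The theorem of Nguyen and Le extends to this coefficient exactly when $1/\sigma\in L^p$. For solutions with bounded control, the exact condition is $1/\sigma\in L^2$. For the abstract problem, over the class of regular compact perturbations of a given regular operator, strong extended polyhedricity is necessary as well as sufficient, and Theorem 4.2(iii) determines when it holds.

Two cases of the control problem are not settled here. One is that the integral in (2.2) diverges only at the initial time. The other is the range $1<p<2$, where the hypotheses of [11] allow only costs that are affine in the control.
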